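\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Critical Horizon for Partially Observed Linear Mean-Field SDEs with Means under the Reference Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the weak formulation of Tang and Meng (2016), the cost is an expectation under the physical probability, but the mean-field terms are expectations under the reference probability, for which the observation is pure noise. We ask when a controller can use this difference to move the mean field without paying for it. For linear dynamics with additive noise, independent scalar observation noise and unconstrained controls, we find a sharp threshold. Suppose that the observation function satisfies $e^{\gamma h(x)^2}\le C(1+|x|^2)$ and attains this growth along a trajectory which the control can excite. Then, in limits of controls of bounded energy, the mean-field input remains the mean of the control exactly up to the time $(2\log 2-1)\gamma$. Afterwards it becomes a second, free control. For horizons up to this time, convex coercive costs admit an optimal wide-sense control. The proof rests on a moment inequality for stochastic exponentials, obtained with the best constant for every exponent. As applications, we give a quadratic problem whose value drops from at least $1/3$ to $0$ at the horizon $2\log2-1$, and we compute the value of the linear quadratic problem with a linear observation, which may have no optimal control on any horizon.
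\end{abstract}

\section{Introduction}

\subsection{Basic Notations}

Fix $T\in(0,\infty)$. The reference probability space $(\Omega,\mathscr F,\PP)$ carries a filtration $\{\mathscr G_t\}$, a one-dimensional $\{\mathscr G_t\}$-Brownian motion $Y$, and a $d$-dimensional Brownian motion $W$ independent of $\mathscr G_T$. The natural filtrations of $Y$ and $W$ are $\{\mathscr F^Y_t\}$ and $\{\mathscr F^W_t\}$, and $\mathscr F_t=\mathscr G_t\vee\mathscr F^W_t$. All filtrations are augmented. The symbol $\E$ and the words ``in probability'' always refer to $\PP$.

We write $W^*=\sup_{t\le T}|W(t)|$. The norm of $L^2(0,T;\R^k)$ is $\|\cdot\|$, so that $\|u\|$ is a random variable when $u$ is a process. The increment of a process $X$ over an interval $I$ is $X(I)$. The constant $K$ may change at each occurrence.

A \emph{control} is an $\R^k$-valued $\{\mathscr G_t\}$-progressive process $u$ with $\|u\|<\infty$ a.s. It is \emph{strict} if it is $\{\mathscr F_t^Y\}$-progressive. General controls may use extra randomization, and the underlying space may be chosen with them. These are the \emph{wide-sense} controls of Fleming and Pardoux (1982).

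\subsection{Formulation of the Control Problem and of Its Relaxations}

Consider the state equation
\begin{equation}\label{state}
dx(t)=\big(A_1x(t)+A_2\E[x(t)]+B_1u(t)+B_2\E[u(t)]\big)dt+\sigma\,dW(t),\qquad x(0)=a\in\R^n,
\end{equation}
with constant matrices, and the observation
\begin{equation}\label{obs}
dY(t)=h(x(t))\,dt+dW^u(t),\qquad Y(0)=0.
\end{equation}
Equation \eqref{obs} defines $W^u$. Put
\begin{equation}\label{Z}
Z(t)=\exp\Big(\int_0^th(x(s))\,dY(s)-\frac12\int_0^th(x(s))^2ds\Big).
\end{equation}
If $\E[Z(T)]=1$, then $(W,W^u)$ is an $\{\mathscr F_t\}$-Brownian motion under the physical probability $d\PP^u=Z(T)\,d\PP$. The cost is
\begin{equation}\label{cost}
J(u)=\E^u\Big[\int_0^Tl\big(t,x(t),\E[x(t)],u(t),\E[u(t)]\big)dt+m\big(x(T),\E[x(T)]\big)\Big].
\end{equation}
As in Tang and Meng (2016), the outer expectation is taken under $\PP^u$ and all inner ones under $\PP$. A control therefore moves the mean field through what it does on observation paths that are likely under $\PP$, and is charged for what it does on paths that are likely under $\PP^u$.

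\begin{rmk}
The effect is visible even for a constant $h\equiv c$. Let $dx=u\,dt$ in dimension one, and let $J(u)=\E^u\|u\|^2+(\E[x(T)])^2$. Since $\E[u(t)]=\E^u[u(t)/Z(t)]$, the optimal control is a multiple of $1/Z(t)$, and the value is $a^2/(1+\int_0^Te^{c^2t}dt)$. The observation says nothing about the state, but the controller uses it to test $\PP$ against $\PP^u$.
\end{rmk}

When $h$ depends on $x$, the controller can sharpen this test by moving the state. Our question is whether it can make the test good enough to detach $\E[u]$ from $u$ altogether. To state this, we replace $\E[u]$ by an arbitrary deterministic $v\in L^2(0,T;\R^k)$:
\begin{equation}\label{pairstate}
\left\{\begin{aligned}
dx&=(A_1x+A_2y+B_1u+B_2v)\,dt+\sigma\,dW,& x(0)&=a,\\
dy&=\big((A_1+A_2)y+(B_1+B_2)v\big)dt,& y(0)&=a.
\end{aligned}\right.
\end{equation}
We define $W^u$, $Z$ and $\PP^u$ as before, and suppress their dependence on $v$.

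\begin{defn}
We call $(u,v)$ a \emph{pair} if $\E[Z(T)]=1$ and the \emph{energy} $\En(u,v)=\E^u\|u\|^2$ is finite. Its cost is
\[
J(u,v)=\E^u\Big[\int_0^Tl(t,x,y,u,v)\,dt+m(x(T),y(T))\Big].
\]
For $s\in[0,T]$, a pair is \emph{$s$-consistent} if $\E\int_0^s|u|\,dt<\infty$ and $v=\E[u]$ a.e.\ on $[0,s]$. A control $u$ is \emph{admissible} if $(u,\E[u])$ is a $T$-consistent pair.
\end{defn}

An $s$-consistent pair satisfies $y=\E[x]$ on $[0,s]$. Thus, for admissible controls, \eqref{pairstate} reduces to \eqref{state} and $J(u,\E[u])=J(u)$.

\begin{pro}\label{P}
Minimize $J(u)$ over all admissible controls.
\end{pro}

\begin{pro}\label{Ps}
For a given $s\in[0,T]$, minimize $J(u,v)$ over all $s$-consistent pairs.
\end{pro}

Let $V_s$ be the infimum in Problem \ref{Ps}. It is nondecreasing in $s$, and $V_T$ is the value of Problem \ref{P}. We use the following assumptions.

\begin{ass}\label{A1}
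The function $h:\R^n\to\R$ is Lipschitz. The functions $l$ and $m$ are deterministic and continuous, and
$|l(t,x,y,u,v)|+|m(x,y)|\le K(1+|x|^2+|y|^2+|u|^2+|v|^2)$.
\end{ass}

\begin{ass}\label{A2}
There are $\gamma\in[0,\infty)$ and $C<\infty$ such that $e^{\gamma h(x)^2}\le C(1+|x|^2)$ for all $x$.
\end{ass}

\begin{ass}\label{A3}
There are $u_\circ\in\R^k$ and $\delta>0$ such that the step response $z(t)=\int_0^te^{sA_1}B_1u_\circ\,ds$ satisfies, with the same $\gamma$,
\[
\liminf_{R\to\infty,\ \zeta\to z(t)}\frac{h(R\zeta)}{\sqrt{2\log R}}\ge\frac1{\sqrt\gamma}\qquad\text{for every }t\in(0,\delta].
\]
For $\gamma=0$ the right side is $+\infty$.
\end{ass}

Assumption \ref{A3} says that the control can realize the growth permitted by Assumption \ref{A2}. For $n=1$ and $B_1\neq0$, both hold for $h(x)=\operatorname{sgn}(x)\sqrt{\gamma^{-1}\log(1+x^2)}$. Both hold with $\gamma=0$ for a linear $h$ which the control can influence (see Section 4). A bounded $h$ satisfies Assumption \ref{A2} for every $\gamma$. Define
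\begin{equation}\label{Tstar}
T^*=(2\log2-1)\gamma,\qquad \tau=T\wedge T^*.
\end{equation}

We close this subsection with some basic estimates. Gronwall's inequality gives the pathwise bound
\begin{equation}\label{path}
\sup_{s\le t}\big(|x(s)|+|y(s)|\big)\le K\big(1+W^*+\|u\|+\|v\one_{[0,t]}\|\big).
\end{equation}
For pairs on the same space, we write $(u_j,v_j)\to(u,v)$ if
\[
\|u_j-u\|\to0\text{ in probability},\qquad \|v_j-v\|\to0,\qquad \En(u_j,v_j)\to\En(u,v).
\]
This convergence comes from a metric, so approximations can be composed.

\begin{lem}\label{basic}
Suppose that Assumption \ref{A1} holds.
\begin{enumerate}
\item[(i)] If $\|u\|$ is bounded by a constant, then $(u,v)$ is a pair for every $v$.
\item[(ii)] Every pair satisfies $\E[Z(T)\log Z(T)]\le K(1+\En(u,v)+\|v\|^2)$.
\item[(iii)] Let $(u_j,v_j)$ and $(u,v)$ be pairs with $\|u_j-u\|\to0$ in probability and $\|v_j-v\|\to0$. Then $Z_j(T)\to Z(T)$ in $L^1(\PP)$. If also $\limsup_j\En(u_j,v_j)\le\En(u,v)$, then $(u_j,v_j)\to(u,v)$ and $J(u_j,v_j)\to J(u,v)$. This extra condition holds when the $\|u_j\|$ are bounded by one constant.
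\end{enumerate}
\end{lem}

\begin{proof}
(i) Conditionally on $W$, the process $Y$ is still a Brownian motion, and $h(x)$ is bounded by \eqref{path}. Hence $\E[Z(T)\mid W]=1$.

(ii) We have $\log Z(T)=\int_0^Th(x)\,dW^u+\frac12\int_0^Th(x)^2dt$. Take $\E^u$ and use \eqref{path}.

(iii) The states converge uniformly in probability, so $Z_j(T)\to Z(T)$ in probability. All these variables have mean one, and Scheff\'e's lemma gives convergence in $L^1$. This also proves the last assertion. Now put $D_j=Z_j(T)(1+(W^*)^2+\|u_j\|^2)$, and define $D$ likewise. Then $D_j\to D$ in probability. Since $W$ is a Brownian motion under each physical probability, the extra condition gives $\limsup\E[D_j]\le\E[D]$. Thus $D_j\to D$ in $L^1$, and the energies converge. The pathwise costs multiplied by $Z_j(T)$ converge in probability and are dominated by $KD_j$, so their expectations converge.
\end{proof}

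\begin{rmk}\label{KP}
We also use the following case of Kurtz and Protter (1991, Theorem 2.2). Let $Y_j$ be a Brownian motion for a filtration to which a continuous process $\phi_j$ is adapted. If $(\phi_j,Y_j)\to(\phi,Y)$ uniformly in probability, then $\int_0^T\phi_j\,dY_j\to\int_0^T\phi\,dY$ in probability. Consequently the proof of Lemma \ref{basic}(iii) remains valid when the $j$th pair has its own filtration and its own observation $Y_j$, provided that $Y_j\to Y$ uniformly in probability.
\end{rmk}

\subsection{Related Work and Contributions}

Tang and Meng (2016) derive a maximum principle for the cost \eqref{cost} with a bounded observation function. The factor $1/Z$ in their adjoint equation comes from the use of two probabilities. Reference means also appear in the state equation of Asadzade et al.\ (2026), where the coefficients and the control set are bounded. Both maximum principles assume that an optimal control is given. Other authors define the mean field through the physical probability; see Buckdahn et al.\ (2017) for conditional laws, Fuhrman et al.\ (2026) for dynamic programming, and Xiong and Yang (2026) for counting observations. We know of no earlier study of how far the reference means can be manipulated. This paper makes three contributions.

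First, under Assumptions \ref{A1}--\ref{A3}, we identify the closure of the admissible controls: it is exactly the set of $\tau$-consistent pairs. In particular $V_T=V_\tau$, and bounded strict controls suffice to approach this value (Theorem \ref{main}). No integrability condition on the controls can therefore remove the effect. For $T\le T^*$ and convex coercive costs, an optimal wide-sense control exists (Theorem \ref{exist}). This covers all horizons when $h$ is bounded, and more generally when $h(x)=o(\sqrt{\log|x|})$.

Second, we determine exactly which moments of the stochastic exponential of $\int\theta\,dW$ are guaranteed by the condition $\sup_t\E[e^{\gamma\theta(t)^2}]<\infty$ (Theorem \ref{moment}). This is a classical sufficient condition for the martingale property (Liptser and Shiryaev (2001, Section 6.2)). Criteria for higher moments usually involve exponential moments of $\int\theta^2dt$, as in Grigelionis and Mackevi\v cius (2003). The usual argument by H\"older's and Jensen's inequalities gives a second moment up to the time $(3-2\sqrt2)\gamma\approx0.172\gamma$. We obtain it up to $(2\log2-1)\gamma\approx0.386\gamma$, including the endpoint, and show that no later time is possible.

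Third, we apply these results to quadratic costs. The value can jump at $T^*$ (Theorem \ref{jump}). For a linear observation we find the value and an exact criterion for the existence of an optimal control (Theorem \ref{LQ}).

Our state equation is more special than that of Tang and Meng: it is linear, its noise is additive, and the observation noise does not enter it. Our observation function depends only on the state, but may be unbounded. Several tools are borrowed. Differentiation with a moving exponent is the method of Gross (1975). Each stage of our test uses the Gaussian error exponents of Chernoff (1952), and the use of rare large inputs resembles flash signaling (Verd\'u (2002)). The treatment of wide-sense controls follows Fleming and Pardoux (1982). Theorem \ref{LQ} uses the separation argument of Wonham (1968) and the splitting into mean and fluctuation of Yong (2013).

Section 2 proves the moment inequality. Section 3 proves the closure and existence theorems. Section 4 contains the applications.

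\section{A Sharp Moment Inequality for Stochastic Exponentials}

In this section $\widetilde W$ is a one-dimensional Brownian motion on a filtered space with probability $\Q$. For a progressive process $\theta$ with $\int_0^T\theta^2dt<\infty$ a.s., put
\[
L(t)=\exp\Big(\int_0^t\theta\,d\widetilde W-\frac12\int_0^t\theta^2ds\Big).
\]
Define
\[
\psi(q)=\log\frac q{q-1}-\frac1q,\qquad q>1.
\]
Then $\psi'(q)=-1/(q^2(q-1))$, and $\psi$ is a decreasing bijection from $(1,\infty)$ onto $(0,\infty)$. Note that $T^*=2\gamma\psi(2)$.

\begin{thm}\label{moment}
Let $\gamma>0$ and $q>1$.
\begin{enumerate}
\item[(i)] If $T\le2\gamma\psi(q)$, then every $\theta$ satisfies
\begin{equation}\label{ineq}
\E^\Q[L(T)^q]\le\sup_{t\le T}\E^\Q\big[e^{\gamma\theta(t)^2}\big].
\end{equation}
\item[(ii)] If $T>2\gamma\psi(q)$, there is a $\theta$ with $\E^\Q[\sup_{t\le T}e^{\gamma\theta(t)^2}]<\infty$ and $\E^\Q[L(T)^q]=\infty$.
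\end{enumerate}
\end{thm}

Part (ii) and the construction in Section 3 both use a chain of tests. For a large parameter $\lambda$, the event of passing the first $i$ tests will have probability about $e^{-\lambda\alpha_i}$ under one measure and about $e^{-\lambda\beta_i}$ under the other. The rarer the event, the stronger the signal we can afford in the next test. The following lemma chooses the thresholds.

\begin{lem}\label{chain}
Let $q>1$, $\alpha_0\ge1$, $\beta_0=1$ and $\eps>0$. For every sufficiently small $\kappa>0$ there are an integer $N$ with $N\kappa\le\psi(q)+\eps$ and numbers $c_0,\dots,c_{N-1}\ge0$ such that the sequences
\begin{equation}\label{rec}
\alpha_{i+1}=\alpha_i+\kappa c_i^2\beta_i,\qquad\beta_{i+1}=\beta_i+\kappa(1+c_i)^2\beta_i
\end{equation}
satisfy $\alpha_i/\beta_i\ge1-1/q$ for $i<N$, and $\alpha_N/\beta_N<1-1/q$.
\end{lem}

\begin{proof}
Fix $\bar c>2\alpha_0/\eps$, and put $r_*=1-1/q$ and
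\[
F(r)=\max_{0\le c\le\bar c}\big(r(1+c)^2-c^2\big),\qquad r>0.
\]
The function $F$ is positive and increasing. For $r\le\bar c/(1+\bar c)$ the maximum is attained at $c=r/(1-r)$ and equals $r/(1-r)$. For larger $r$ we have $F(r)\ge\bar c$. Therefore
\[
\int_{r_*}^{\alpha_0}\frac{dr}{F(r)}\le\int_{r_*}^1\frac{1-r}r\,dr+\frac{\alpha_0}{\bar c}\le\psi(q)+\frac\eps2.
\]
Let $r_i=\alpha_i/\beta_i$, and let $c_i$ attain the maximum in $F(r_i)$. By \eqref{rec},
\[
r_i-r_{i+1}=\frac{\kappa F(r_i)}{1+\kappa(1+c_i)^2}.
\]
The decrements are bounded away from zero while $r_i\ge r_*$, so there is a first index $N$ with $r_N<r_*$. Since $F$ is increasing, $\int_{r_{i+1}}^{r_i}dr/F(r)\ge\kappa/(1+\kappa(1+\bar c)^2)$. Summing over $i\le N-2$ gives
\[
(N-1)\kappa\le\big(1+\kappa(1+\bar c)^2\big)\big(\psi(q)+\eps/2\big).
\]
For small $\kappa$ this implies $N\kappa\le\psi(q)+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moment}]
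(i) Let $S\ge1$ be the right side of \eqref{ineq}, which we may take to be finite. Replacing $\theta$ by $\theta\one_{\{|\theta|\le j,\ t>1/j\}}$ does not increase $S$, and the corresponding exponentials converge to $L(T)$ in $\Q$-probability. By Fatou's lemma, we may thus assume that $\theta$ is bounded and vanishes on some interval $[0,\eps]$.

Define $p(t)>1$ by $2\gamma\psi(p(t))=t$, so that $p'=-p^2(p-1)/(2\gamma)$. On $[\eps,T]$, put $X(t)=L(t)^{p(t)}$ and $f(t)=\E^\Q[X(t)]$. It\^o's formula gives
\[
dX=\frac{p(p-1)}{2\gamma}\,X\big(\gamma\theta^2-\log X\big)dt+p\theta X\,d\widetilde W.
\]
All moments of $X$ are bounded on $[\eps,T]$, so we may take expectations. Jensen's inequality for the probability $(X(t)/f(t))\,d\Q$ then yields, for a.e.\ $t$,
\[
f'=\frac{p(p-1)}{2\gamma}\,\E^\Q\Big[X\log\frac{e^{\gamma\theta^2}}X\Big]\le\frac{p(p-1)}{2\gamma}\,f\log\frac Sf.
\]
Thus $f'\le0$ a.e.\ on $\{f\ge S\}$. Since $f(\eps)=1\le S$, we get $f(T)\le S$. Finally $q\le p(T)$, so $\E^\Q[L(T)^q]\le S^{q/p(T)}\le S$.

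(ii) Choose $\gamma_2>\gamma$ and $t_0,\eps>0$ with $t_0+2\gamma_2(\psi(q)+\eps)\le T$. Apply Lemma \ref{chain} with $\alpha_0=1$. Put $\Delta=2\gamma_2\kappa$ and $I_i=(t_0+i\Delta,t_0+(i+1)\Delta]$ for $i<N$. For $\lambda=1,2,\dots$, choose disjoint events $G_0^\lambda\in\sigma(\widetilde W(t_0))$ with $\Q(G_0^\lambda)=e^{-\lambda}$, and set
\[
\eta_i^\lambda=\sqrt{\lambda\beta_i/\gamma_2},\qquad
G_{i+1}^\lambda=G_i^\lambda\cap\{\widetilde W(I_i)\ge(1+c_i)\eta_i^\lambda\Delta\}.
\]
Let $\theta=\eta_i^\lambda$ on $I_i\times G_i^\lambda$ for $i<N$, and $\theta=0$ elsewhere. Since $(\eta_i^\lambda)^2\Delta/2=\lambda\kappa\beta_i$, the Gaussian tail bound and \eqref{rec} give $\Q(G_i^\lambda)\le e^{-\lambda\beta_i}$. Hence
\[
\E^\Q\Big[\sup_te^{\gamma\theta(t)^2}\Big]\le1+\sum_{\lambda\ge1}\sum_{i<N}e^{-\lambda\beta_i(1-\gamma/\gamma_2)}<\infty.
\]
On $G_N^\lambda$, the variable $L(T)$ equals the Cameron--Martin density which gives $\widetilde W$ the deterministic drift $\eta_i^\lambda$ on each $I_i$. With $\Phi$ the standard normal distribution function, it follows that
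\[
\E^\Q[L(T)\one_{G_N^\lambda}]=e^{-\lambda}\prod_{i<N}\Phi\big(-c_i\eta_i^\lambda\sqrt\Delta\big)=e^{-\lambda\alpha_N+o(\lambda)}.
\]
By H\"older's inequality,
\[
\E^\Q[L(T)^q]\ge\frac{\big(\E^\Q[L(T)\one_{G_N^\lambda}]\big)^q}{\Q(G_N^\lambda)^{q-1}}\ge e^{\lambda((q-1)\beta_N-q\alpha_N)+o(\lambda)}.
\]
The right side tends to infinity with $\lambda$, because $\alpha_N/\beta_N<1-1/q$.
\end{proof}

\section{The Critical Horizon in the Weak Formulation}

Our two main results are the following. The times $T^*$ and $\tau$ are those of \eqref{Tstar}.

\begin{thm}[Closure of the admissible controls]\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. If $T>T^*$, suppose also that Assumption \ref{A3} holds. For a pair $(u,v)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair is $\tau$-consistent.
\item[(ii)] There are bounded admissible controls $u_j$ with $(u_j,\E[u_j])\to(u,v)$.
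\item[(iii)] There are admissible controls $u_j$ with uniformly bounded energies such that $\|u_j-u\|\to0$ in probability and $\E[u_j]\to v$ weakly in $L^2(0,T;\R^k)$.
\end{enumerate}
Moreover,
\begin{equation}\label{value}
V_\tau=V_T=\inf\{J(u):u\text{ is a bounded strict control}\}.
\end{equation}
\end{thm}

In (ii), each $u_j$ is bounded on $[0,T]\times\Omega$ by a constant that depends on $j$.

\begin{thm}[Existence]\label{exist}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with $\gamma>0$. Let $m$ be bounded below, let $l$ be convex in $(u,v)$, and let $\delta_0>0$.
\begin{enumerate}
\item[(i)] If $T\le T^*$ and $l\ge\delta_0|u|^2-K$, then Problem \ref{P} has an optimal wide-sense control.
\item[(ii)] If $T>T^*$ and $l\ge\delta_0(|u|^2+|v|^2)-K$, then Problem \ref{Ps} with $s=T^*$ has an optimal wide-sense pair.
\end{enumerate}
\end{thm}

Both proofs use the next lemma, which turns physical moments into reference moments.

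\begin{lem}\label{transfer}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with $\gamma>0$. Let $(u,v)$ be a pair, let $q>1$, and let $0<t\le T\wedge2\gamma\psi(q)$. Every $\mathscr F_t$-measurable $\xi$ satisfies
\begin{equation}\label{tr}
\E\big[|\xi|^{2-2/q}\big]\le\Big(K\Big(1+\En(u,v)+\int_0^t|v|^2ds\Big)\Big)^{1/q}\big(\E^u|\xi|^2\big)^{1-1/q}.
\end{equation}
In particular, for $0<t\le\tau$,
\begin{equation}\label{tr2}
\big(\E|u(t)|\big)^2\le K\Big(1+\En(u,v)+\int_0^t|v|^2ds\Big)\E^u|u(t)|^2,
\end{equation}
and $\E|u(\cdot)|\in L^2(0,\tau)$.
\end{lem}

\begin{proof}
Under $\PP^u$, the process $L=1/Z$ is the stochastic exponential of $-\int h(x)\,dW^u$. Theorem \ref{moment}(i), Assumption \ref{A2} and \eqref{path} give
\[
\E^u[L(t)^q]\le C\sup_{s\le t}\E^u[1+|x(s)|^2]\le K\Big(1+\En(u,v)+\int_0^t|v|^2ds\Big).
\]
Now apply H\"older's inequality to $\E[|\xi|^{2-2/q}]=\E^u[L(t)|\xi|^{2-2/q}]$. The choice $q=2$, $\xi=u(t)$ gives \eqref{tr2}.
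\end{proof}

\subsection{Sufficiency of Consistency up to the Critical Time}

We first reduce to bounded pairs which stay consistent slightly beyond $\tau$.

\begin{lem}\label{reduce}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Every $\tau$-consistent pair is a limit of pairs with both components bounded, each of which is $(\tau'\wedge T)$-consistent for some $\tau'>\tau$.
\end{lem}

\begin{proof}
\emph{Step 1: truncation with $v$ fixed.} Let $\rho_j=T\wedge\inf\{t:\int_0^t|u|^2ds\ge j\}$. The pairs $(u\one_{[0,\rho_j]},v)$ and $(u,v)$ have the same density process up to $\rho_j$. By optional stopping, the energy of the former is
\[
\E\Big[Z(\rho_j)\int_0^{\rho_j}|u|^2dt\Big]\le\En(u,v).
\]
These pairs therefore converge to $(u,v)$ by Lemma \ref{basic}. Multiply the $j$th control by $\one_{\{|u|\le R_j\}}$ with $R_j$ large, and use that lemma again. We obtain bounded controls $u_j$ with $|u_j|\le|u|$ and $(u_j,v)\to(u,v)$. After passing to a subsequence, $u_j\to u$ a.e.\ on $[0,T]\times\Omega$. By Lemma \ref{transfer} and dominated convergence, the defect
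\[
d_j=(v-\E[u_j])\one_{[0,\tau]}
\]
satisfies $\|d_j\|\to0$. If $\gamma=0$, then $\tau=0$ and this is trivial.

\emph{Step 2: removal of the defect.} Put $p_j=\|d_j\|+1/j$, which we may assume to be less than $1$. The deterministic control
\[
g_j=\E[u_j]\one_{[0,\tau]}+d_j/p_j
\]
satisfies $\|g_j\|\le\|v\|+2$, and $(1-p_j)\E[u_j]+p_jg_j=v$ on $[0,\tau]$. Fix $j$. For $\eps>0$, choose $C_\eps\in\sigma(Y(\eps))$ with $\PP(C_\eps)=p_j$, and set
\[
u_{j,\eps}=\one_{(\eps,T]}\big(\one_{C_\eps^c}u_j+\one_{C_\eps}g_j\big),\qquad
v_{j,\eps}=\E[u_{j,\eps}]\one_{[0,\tau]}+v\one_{(\tau,T]}.
\]
This is a $\tau$-consistent pair. For integrable $\xi$, backward martingale convergence and Blumenthal's zero--one law give $\E[\xi\mid\mathscr F^Y_\eps]\to\E[\xi]$ in $L^1$ as $\eps\to0$. Hence
\begin{equation}\label{coin}
\E[\xi\one_{C_\eps}]\to p_j\E[\xi].
\end{equation}
By dominated convergence, $\|v_{j,\eps}-v\|\to0$.

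On $C_\eps^c$, the terminal density of $(u_{j,\eps},v_{j,\eps})$ equals that of $(\one_{(\eps,T]}u_j,v_{j,\eps})$. On $C_\eps$, it equals that of $(\one_{(\eps,T]}g_j,v_{j,\eps})$. These two densities converge in $L^1$ to those of $(u_j,v)$ and $(g_j,v)$. Together with \eqref{coin}, this gives
\[
\limsup_{\eps\to0}\En(u_{j,\eps},v_{j,\eps})\le\En(u_j,v)+p_j\|g_j\|^2.
\]
Since $p_j\to0$, Lemma \ref{basic}(iii) shows that $(u_{j,\eps_j},v_{j,\eps_j})\to(u,v)$ if $\eps_j\to0$ fast enough. We may therefore assume that $\|u\|$ is bounded by a constant.

\emph{Step 3: extension beyond $\tau$.} Let $u'_j=0$ for $\tau<t\le\tau+1/j$, and $u'_j=u\one_{\{|u|\le j\}}$ at all other times. Let $v'_j=\E[u'_j]$ for $t\le\tau+1/j$, and $v'_j=v\one_{\{|v|\le j\}}$ afterwards. Then $\E\|u'_j-u\|\to0$, and hence $\|v'_j-v\|\to0$. As $\|u_j'\|\le\|u\|$, Lemma \ref{basic}(iii) gives $(u'_j,v'_j)\to(u,v)$.
\end{proof}

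The next lemma contains the main construction. On a rare event, the controller applies larger and larger pulses, and continues only as long as the observation fails to respond. After the time $T^*$, the surviving event has a physical probability much smaller than the square of its reference probability. On that event any mean can be produced with vanishing energy.

\begin{lem}\label{probe}
Suppose that Assumptions \ref{A1} and \ref{A3} hold. Let $u$ and $v$ be bounded, and let $(u,v)$ be $\tau'$-consistent, where $T^*<\tau'\le T$. Then there are bounded admissible controls $u_\lambda$ with $(u_\lambda,\E[u_\lambda])\to(u,v)$ as $\lambda\to\infty$.
\end{lem}

\begin{proof}
\emph{Step 1: the control.} Put $w=(v-\E[u])\one_{(\tau',T]}$. Choose $\gamma<\gamma_1<\gamma_2<\gamma_3$ and $t_0,\eps>0$ such that
\[
t_0+2\gamma_3(\psi(2)+\eps)\le\tau'.
\]
By \eqref{obs} and \eqref{path}, $|Y(t_0)|\le|W^u(t_0)|+K(1+W^*)$, so $Y(t_0)$ has Gaussian tails under $\PP^u$. We can thus fix $\alpha_0\ge1$ such that
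\[
G_0=\{Y(t_0)\ge\sqrt{2t_0\alpha_0\lambda}\}
\]
satisfies $\PP^u(G_0)\le e^{-\lambda}$ for all large $\lambda$. Apply Lemma \ref{chain} with this $\alpha_0$, with $q=2$, and with $\kappa$ so small that $2\gamma_3\kappa\le\delta$. Then
\begin{equation}\label{half}
\beta_i\le2\alpha_i\quad(i<N),\qquad\beta_N>2\alpha_N.
\end{equation}
Put $t_i=t_0+2\gamma_3\kappa i$, $\Delta=2\gamma_2\kappa$ and $I_i=[t_{i+1}-\Delta,t_{i+1}]$. None of these depends on $\lambda$. For $i<N$, define
\[
\eta_i=\sqrt{\lambda\beta_i/\gamma_2},\qquad R_i=e^{\gamma_1\eta_i^2/2},\qquad G_{i+1}=G_i\cap\{Y(I_i)\le-c_i\eta_i\Delta\},
\]
and let
\begin{equation}\label{ulambda}
u_\lambda(t)=u(t)+\sum_{i<N}R_i\one_{G_i}\one_{(t_i,t_{i+1}]}(t)\,u_\circ+\frac{\one_{G_N}}{\PP(G_N)}\,w(t).
\end{equation}
Since $G_i\in\mathscr F^Y_{t_i}$ and $t_N\le\tau'$, this is a bounded control. It is admissible by Lemma \ref{basic}(i). Let $v_\lambda=\E[u_\lambda]$, and denote by $x_\lambda$, $Z_\lambda$, $\PP^\lambda$ and $W^\lambda$ its state, density, physical probability and observation noise.

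\emph{Step 2: estimates under $\PP$.} The increments of $Y$ are independent, and $\eta_i^2\Delta/2=\lambda\kappa\beta_i$. Hence \eqref{rec} gives
\begin{equation}\label{PG}
\PP(G_i)=e^{-\lambda\alpha_i+o(\lambda)},\qquad0\le i\le N.
\end{equation}
We have $R_i=\exp(\lambda\beta_i\gamma_1/(2\gamma_2))$, so $R_i\PP(G_i)\to0$ for $i<N$ by \eqref{half}. The last term of \eqref{ulambda} has mean $w$. Therefore $\|v_\lambda-v\|\to0$. Moreover $u_\lambda=u$ outside $G_0$, so $\|u_\lambda-u\|\to0$ in probability. It remains to prove that the energies converge.

\emph{Step 3: estimates under $\PP^\lambda$.} Let $i<N$. The $\beta_j$ increase strictly, so $R_j/R_i\to0$ for $j<i$. Also $\lambda/R_i\to0$, and $\|v_\lambda\|$ stays bounded. By linearity of the state equation,
\[
x_\lambda(t)=R_i\big(z(t-t_i)+o(1)\big)\qquad\text{on }G_i\cap\{W^*\le\lambda\},\quad t\in I_i,
\]
uniformly in $t$ and $\omega$. The times $t-t_i$ range over a fixed compact subset of $(0,\delta]$. By Assumption \ref{A3} and compactness, for all large $\lambda$,
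\[
h(x_\lambda(t))\ge\sqrt{2\log R_i/\gamma_1}=\eta_i\qquad\text{on }G_i\cap\{W^*\le\lambda\},\quad t\in I_i.
\]
In view of \eqref{obs}, it follows that for $0\le i\le N$,
\[
G_i\cap\{W^*\le\lambda\}\subset G_0\cap\bigcap_{j<i}\{W^\lambda(I_j)\le-(1+c_j)\eta_j\Delta\}.
\]
The events on the right are independent under $\PP^\lambda$. The pairs $(u_\lambda,v_\lambda)$ and $(u,v)$ agree on $[0,t_0]$, so $\PP^\lambda(G_0)=\PP^u(G_0)\le e^{-\lambda}$. The Gaussian tail bound and \eqref{rec} now give, for large $\lambda$,
\begin{equation}\label{QG}
\PP^\lambda(G_i)\le e^{-\lambda\beta_i}+Ke^{-\lambda^2/K}\le2e^{-\lambda\beta_i},\qquad0\le i\le N.
\end{equation}

\emph{Step 4: the energy.} From \eqref{half}--\eqref{QG},
\begin{align*}
\E^\lambda\|u_\lambda-u\|^2&\le K\sum_{i<N}R_i^2\,\PP^\lambda(G_i)+K\frac{\PP^\lambda(G_N)}{\PP(G_N)^2}\\
&\le K\sum_{i<N}e^{-\lambda\beta_i(1-\gamma_1/\gamma_2)}+Ke^{-\lambda(\beta_N-2\alpha_N)+o(\lambda)}\longrightarrow0.
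\end{align*}
By Step 2 and Lemma \ref{basic}(iii), $Z_\lambda(T)\to Z(T)$ in $L^1$. As $u$ is bounded, $\E^\lambda\|u\|^2\to\En(u,v)$. The triangle inequality gives $\En(u_\lambda,v_\lambda)\to\En(u,v)$.
\end{proof}

\subsection{Necessity of Consistency and Existence of Optimal Controls}

We can now prove both theorems.

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{reduce} and \ref{probe} show that (i) implies (ii); the second lemma is needed only if $T>T^*$. Clearly (ii) implies (iii).

Assume (iii). If $\tau=0$, there is nothing to prove. Otherwise let $0<t<\tau$, and choose $q>2$ with $t\le2\gamma\psi(q)$. The norms $\|\E[u_j]\|$ are bounded, by weak convergence. Hence \eqref{tr} shows that the variables $\int_0^tu_j\,ds$ are bounded in $L^{2-2/q}(\PP)$. Since $2-2/q>1$, they are uniformly integrable, and
\[
\E\int_0^tu\,ds=\lim_j\E\int_0^tu_j\,ds=\int_0^tv\,ds.
\]
Also $\E\int_0^\tau|u|\,dt<\infty$ by Lemma \ref{transfer}. Differentiating in $t$ gives (i).

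By (ii) and Lemma \ref{basic}(iii), $V_\tau$ equals the infimum of $J$ over bounded admissible controls, and hence equals $V_T$. To finish the proof of \eqref{value}, we approximate the cost of a bounded control $u$ by costs of bounded strict controls.

By density of step processes and Lemma \ref{basic}(iii), we may assume that $u=\sum_i\xi_i\one_{(s_i,s_{i+1}]}$ is a finite sum with bounded $\mathscr G_{s_i}$-measurable $\xi_i$. The increments of $Y$ after $s_i$ are independent of $\mathscr G_{s_i}$. Thus the conditional law of $\xi_i$ given $(Y,\xi_0,\dots,\xi_{i-1})$ depends on $Y$ only through $Y(\cdot\wedge s_i)$. The cost depends only on the law of $(Y,u)$. Sampling successively from these conditional laws, we may therefore assume that $\xi_i$ is a Borel function of $(Y(\cdot\wedge s_i),Y')$, where $Y'$ is a Brownian motion on $[0,1]$ independent of $(W,Y)$. Put
\[
Y_\eps(t)=\sqrt\eps\,Y'\big(1\wedge(t/\eps)\big)+Y\big((t-\eps)^+\big),\qquad u_\eps(t)=u(t-\eps)\one_{\{t>\eps\}}.
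\]
Then $Y_\eps$ is a Brownian motion independent of $W$, and $u_\eps$ is a strict control for the observation $Y_\eps$, with the same bound as $u$. Almost surely, $Y_\eps\to Y$ uniformly and $\|u_\eps-u\|\to0$. Hence $\|\E[u_\eps]-\E[u]\|\to0$, and Remark \ref{KP} gives $J(u_\eps)\to J(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
In both cases we must show that $V_\tau$ is attained. Adding constants, we may assume that $l,m\ge0$. Let $(u_j,v_j)$ be a minimizing sequence of $\tau$-consistent pairs, with observations $Y_j$. Their energies $\En_j$ are bounded, by coercivity. So are the norms $\|v_j\|$. In case (ii) this follows from coercivity. In case (i) we have $v_j=\E[u_j]$ on $[0,T]$, and \eqref{tr2} with Gronwall's inequality gives
\[
1+\En_j+\|v_j\|^2\le(1+\En_j)e^{K\En_j}.
\]

Choose $q>1$ with $T\le2\gamma\psi(q)$. By \eqref{tr}, the moments $\E[\|u_j\|^{2-2/q}]$ are bounded. The process $U_j=\int_0^\cdot u_j\,ds$ satisfies $|U_j(t)-U_j(s)|\le\|u_j\||t-s|^{1/2}$. Hence the laws of $(Y_j,U_j,\|u_j\|)$ are tight on $C([0,T];\R^{1+k})\times\R$. Pass to a subsequence along which $v_j\to v$ weakly and these laws converge. By Skorokhod's representation theorem, we may assume that the triples converge a.s.\ on one space, to which we add an independent $W$. This preserves the costs, the energies and consistency.

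Let $(Y,U)$ be the limit of $(Y_j,U_j)$. Almost surely $\sup_j\|u_j\|<\infty$, so $U=\int_0^\cdot u\,ds$ and $u_j\to u$ weakly in $L^2$. The independence of the increments of $Y_j$ from the past of $(Y_j,U_j)$ passes to the limit. Thus $Y$ is a Brownian motion for the filtration generated by $(Y,U)$, and $u$ has a progressive version.

By linearity, $(x_j,y_j)\to(x,y)$ uniformly a.s. By Remark \ref{KP}, $Z_j(T)\to Z(T)$ in probability, and a.s.\ along a further subsequence. Lemma \ref{basic}(ii) gives uniform integrability, so $\E[Z(T)]=1$. Since $l$ is continuous, nonnegative and convex in $(u,v)$, its time integral is lower semicontinuous under uniform convergence of $(x,y)$ and weak convergence of $(u,v)$ (Ioffe (1977)). Fatou's lemma now gives
\[
\En(u,v)<\infty,\qquad J(u,v)\le\liminf_jJ(u_j,v_j)=V_\tau.
\]
Finally, for $t<\tau$ the variables $U_j(t)$ are uniformly integrable, as in the proof of Theorem \ref{main}. Hence $\E[U(t)]=\int_0^tv\,ds$. Together with Lemma \ref{transfer}, this shows that $(u,v)$ is $\tau$-consistent.
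\end{proof}

\section{Application}

We now treat two problems with quadratic costs. The first shows that the constant $2\log2-1$ can be read off from the value. Consider the scalar system
\begin{equation}\label{ex}
\begin{gathered}
dx=u\,dt+dW,\qquad x(0)=1,\qquad h(x)=\operatorname{sgn}(x)\sqrt{\log(1+x^2)},\\
J(u)=\E^u\int_0^Tu(t)^2dt+\big(\E[x(T)]\big)^2.
\end{gathered}
\end{equation}
The function $h$ is smooth, increasing and Lipschitz.

\begin{thm}\label{jump}
If $T\le2\log2-1$, the value of problem \eqref{ex} is at least $1/3$ and is attained by a wide-sense control. If $T>2\log2-1$, the value is $0$ and is not attained.
\end{thm}

\begin{proof}
Assumptions \ref{A1}--\ref{A3} hold with $\gamma=1$ and $u_\circ=1$.

Let $T\le T^*$, and note that $T^*<2/5$. Existence follows from Theorem \ref{exist}(i). For the lower bound it suffices to consider an admissible control with energy $\En\le1$. For such a control,
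\[
\big(\E^u[x(t)^2]\big)^{1/2}\le\sqrt{1+T}+\sqrt T<2.
\]
Since $e^{h(x)^2}=1+x^2$, Theorem \ref{moment}(i) gives $\E^u[Z(T)^{-2}]\le5$. Writing $y=\E[x(T)]$, we obtain
\[
(y-1)^2=\Big(\E^u\Big[Z(T)^{-1}\int_0^Tu\,dt\Big]\Big)^2\le5T\En\le2\En.
\]
Therefore $J(u)\ge\frac12(y-1)^2+y^2\ge\frac13$.

Let $T>T^*$. The pair $u=0$, $v=-(T-T^*)^{-1}\one_{(T^*,T]}$ is $T^*$-consistent and has cost $0$. By Theorem \ref{main}, the value is $0$. An admissible control of cost $0$ would vanish identically, but $J(0)=1$.
\end{proof}

\begin{rmk}
The same threshold appears in the limit of bounded observation functions. Replace $h$ in \eqref{ex} by $h_M=M\tanh(h/M)$. The problem then satisfies the assumptions of Tang and Meng (2016). Since $|h_M|\le|h|$, the proof above shows that its value is at least $1/3$ for all $M$ and all $T\le2\log2-1$. For a fixed bounded control, Scheff\'e's lemma shows that the cost for $h_M$ tends to the cost for $h$. By \eqref{value}, the infimum over bounded strict controls therefore tends to $0$ as $M\to\infty$ whenever $T>2\log2-1$.
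\end{rmk}

We turn to the linear quadratic problem for \eqref{state} with a linear observation.

\begin{ass}\label{A4}
We have $h(x)=Hx$, where $HA_1^jB_1\neq0$ for some integer $j\ge0$. The costs are
\[
l=\langle Q_1x,x\rangle+\langle Q_2y,y\rangle+\langle N_1u,u\rangle+\langle N_2v,v\rangle,\qquad m=\langle M_1x,x\rangle+\langle M_2y,y\rangle,
\]
with constant symmetric matrices $Q_i,M_i\ge0$ and $N_i>0$.
\end{ass}

Put
\[
\mathbf A=\begin{pmatrix}A_1&A_2\\0&A_1+A_2\end{pmatrix},\qquad
\mathbf B=\begin{pmatrix}B_1&B_2\\0&B_1+B_2\end{pmatrix},\qquad
\mathbf a=\begin{pmatrix}a\\a\end{pmatrix}.
\]
Let $\mathbf Q=\operatorname{diag}(Q_1,Q_2)$, and define $\mathbf N$ and $\mathbf M$ likewise. Let $\Pi$, $P$ and $\Sigma$ solve the standard Riccati equations
\begin{align*}
&\dot\Pi+\Pi\mathbf A+\mathbf A^\top\Pi+\mathbf Q-\Pi\mathbf B\mathbf N^{-1}\mathbf B^\top\Pi=0,&&\Pi(T)=\mathbf M,\\
&\dot P+PA_1+A_1^\top P+Q_1-PB_1N_1^{-1}B_1^\top P=0,&&P(T)=M_1,\\
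&\dot\Sigma=A_1\Sigma+\Sigma A_1^\top+\sigma\sigma^\top-\Sigma H^\top H\Sigma,&&\Sigma(0)=0.
\end{align*}
Set $\Theta=N_1^{-1}B_1^\top P$, $\Gamma=A_1-B_1\Theta-\Sigma H^\top H$ and
\[
c_*=\int_0^T\big(\operatorname{tr}(\sigma^\top P\sigma)+\operatorname{tr}(\Theta^\top N_1\Theta\Sigma)\big)dt.
\]
Consider the deterministic system with matrices $\mathbf A,\mathbf B$, state $(\mu,y)$, control $(\nu,v)$, initial state $\mathbf a$ and cost
\[
J_0(\nu,v)=\int_0^Tl(t,\mu,y,\nu,v)\,dt+m(\mu(T),y(T)).
\]
Its minimum is $\langle\Pi(0)\mathbf a,\mathbf a\rangle$. The unique minimizer $(\bar\nu,\bar v)$, with state $(\bar\mu,\bar y)$, is generated by the feedback $-\mathbf N^{-1}\mathbf B^\top\Pi$.

\begin{thm}\label{LQ}
Under Assumption \ref{A4}, for every $T>0$ the value of Problem \ref{P} is
\[
V_T=\langle\Pi(0)\mathbf a,\mathbf a\rangle+c_*.
\]
Let $\zeta$ solve $\dot\zeta=\Gamma\zeta-\Sigma H^\top H\bar\mu$, $\zeta(0)=0$. An optimal control exists, in the strict or in the wide sense, if and only if
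\begin{equation}\label{crit}
\bar v=\bar\nu-\Theta\zeta\qquad\text{on }[0,T].
\end{equation}
In that case it is unique and equals $\bar u=\bar\nu-\Theta\bar\xi$, where
\begin{equation}\label{xi}
d\bar\xi=\Gamma\bar\xi\,dt+\Sigma H^\top(dY-H\bar\mu\,dt),\qquad\bar\xi(0)=0.
\end{equation}
\end{thm}

\begin{proof}
Take the least $j$ with $HA_1^jB_1\ne0$, and choose $u_\circ$ with $HA_1^jB_1u_\circ>0$. Then $Hz(t)>0$ for small $t>0$. Thus Assumptions \ref{A1}--\ref{A3} hold with $\gamma=0$, and Theorem \ref{main} gives $V_T=V_0$. We therefore minimize over all pairs.

Fix a pair, and write $x=x^0+\chi$, where $x^0(t)=\int_0^te^{(t-s)A_1}\sigma\,dW(s)$. The process $\chi$ is continuous and $\{\mathscr G_t\}$-adapted. Put $Y^0=Y-\int_0^\cdot H\chi\,ds$. Its drift is a.s.\ square integrable, so its law is absolutely continuous with respect to Wiener measure. Up to a positive $\mathscr G_t$-measurable factor, $Z(t)$ equals
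\[
\exp\Big(\int_0^tHx^0\,dY^0-\frac12\int_0^t(Hx^0)^2ds\Big).
\]
That factor cancels in Bayes' formula, and $x^0$ is independent of $\mathscr G_T$ under $\PP$. Hence the $\PP^u$-conditional law of $x^0(t)$ given $\mathscr G_t$ is the uncontrolled Kalman--Bucy filter evaluated at $Y^0$.

Put $\mu=\E^u[x]$ and $\nu=\E^u[u]$. It follows that $x(t)$ has conditional covariance $\Sigma(t)$, and that $\xi(t)=\E^u[x(t)\mid\mathscr G_t]-\mu(t)$ satisfies
\begin{equation}\label{filter}
d\xi=\big(A_1\xi+B_1(u-\nu)\big)dt+\Sigma H^\top\big(dY-H(\mu+\xi)\,dt\big),\qquad\xi(0)=0.
\end{equation}
The functions $(\mu,y)$ solve the deterministic system with control $(\nu,v)$, and
\[
d(x-\mu)=\big(A_1(x-\mu)+B_1(u-\nu)\big)dt+\sigma\,dW.
\]
Apply It\^o's formula to $\langle P(x-\mu),x-\mu\rangle$, complete the square, and condition on $\mathscr G_t$. This gives
\begin{equation}\label{square}
J(u,v)=J_0(\nu,v)+c_*+\E^u\int_0^T\big|N_1^{1/2}(u-\nu+\Theta\xi)\big|^2dt.
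\end{equation}
Thus $J(u,v)\ge\langle\Pi(0)\mathbf a,\mathbf a\rangle+c_*$. Equality forces $(\nu,v)=(\bar\nu,\bar v)$ and $u=\bar\nu-\Theta\xi$. Then \eqref{filter} becomes \eqref{xi}, so $(u,v)=(\bar u,\bar v)$.

Conversely, consider $(\bar u,\bar v)$. Integration by parts in \eqref{xi} shows that its state satisfies
\[
|Hx(t)|\le K\Big(1+\sup_{s\le t}|W(s)|+\sup_{s\le t}|Y(s)|\Big).
\]
Such a bound implies $\E[Z(T)]=1$, by the criterion of Bene\v s (Karatzas and Shreve (1991, Corollary 3.5.16)). Under the physical probability, $(x-\bar\mu,\bar\xi)$ solves a homogeneous linear equation with additive noise and zero initial value, so it is centered Gaussian. Hence $(\bar u,\bar v)$ is a pair with $\mu=\bar\mu$ and $\nu=\bar\nu$. Uniqueness for \eqref{filter} gives $\xi=\bar\xi$, and \eqref{square} shows that this pair attains the lower bound.

We have computed $V_0=V_T$ and shown that $(\bar u,\bar v)$ is the only pair with this cost. An optimal admissible control therefore exists exactly when $\bar v=\E[\bar u]$. Since $Y$ is a Brownian motion under $\PP$, \eqref{xi} gives $\E[\bar\xi]=\zeta$, and the condition is \eqref{crit}.
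\end{proof}

\begin{rmk}
Condition \eqref{crit} is linear in $a$, so the initial states which admit an optimal control form a subspace. This subspace can be $\{0\}$ for every horizon. In dimension one, take $A_1=A_2=B_2=M_1=M_2=0$, and let all other coefficients equal $1$. Then
\[
\bar\nu=\bar v,\qquad\Theta(t)=\tanh(T-t),\qquad\Sigma(t)=\tanh t,\qquad\bar\mu(t)=a\,\frac{\cosh(T-t)}{\cosh T}.
\]
If $a\ne0$, then $\Theta\zeta\neq0$ on $(0,T)$, and no optimal control exists.
\end{rmk}

\begin{rmk}
Taking the means in \eqref{state} and \eqref{cost} under $\PP^u$ amounts to imposing $\nu=v$ in \eqref{square}. Under Assumption \ref{A4}, the reference convention deletes exactly this constraint. Its value is strictly smaller unless $\bar\nu=\bar v$, however small the nonzero observation gain may be.
\end{rmk}

\end{document}
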